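# Optimal Routing in Telephone Networks Without Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*V. E. Beneš showed in 1966 that good routes for telephone calls can sometimes be recognized from the combinatorics of the network alone. His model is a finite connecting network with exponential holding-times and equal calling rates, in which the number of idle inlet-outlet pairs depends only on the number of calls up. Suppose that a preference relation on the states has his weak monotone property, with calls matched one-one as his proof requires. Suppose also that each unblocked call has a most preferred route. Then some policy of minimum loss puts every call it accepts on such a route.*

*We give a short proof of this theorem from the equations of statistical equilibrium. Any routing rule can be imitated by one that uses only preferred routes and has exactly the same equilibrium distribution of the number of calls in progress. The loss depends on that distribution alone. The optimal policy obtained is nonrandomized, and the exception for transient states in the original statement is not needed.*

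## I. INTRODUCTION

When a call is offered to a connecting network, the control must decide whether to take it and where to put it. The main result of Beneš's study of these decisions¹ (his Theorem 15) settles the second for networks whose states can be compared in a consistent way: an accepted call may as well be sent to the best state available.

The published proof is by dynamic programming. It exchanges the loss for a reward per event, proves by induction that the optimal reward over $n$ events respects the preference relation, and then lets $n \to \infty$. The last step requires a solution of the optimality equation, a boundedness argument of R. Bellman, and a separate treatment of transient states. Beneš afterwards treated finite time intervals,² and induction on a value function has become a standard method for results of this type; G. Koole³ gives a survey. We know of no later proof of the theorem itself.

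The proof below compares no rewards. We run an arbitrary rule on a fictitious copy of the network, and let the real network, using only preferred routes, accept a call exactly when the copy does. The two always carry equally many calls. Averaging removes the copy, and rounding removes the randomization.

Sections II and III give the definitions, and Section IV discusses the argument and its sources. The proof occupies Sections V to VII. The Appendix, which the proof does not use, contains two examples bearing on the formulations in Ref. 1.

## II. STATES, RULES, AND LOSS

We use the model of Ref. 1. The network has a finite set $S$ of *states*, each consisting of some calls in progress together with their routes. The empty state is $0$. For $x \in S$ we write

$$
\begin{aligned}
|x| &= \text{number of calls in progress in } x,\\
B_x &= \text{set of the } |x| \text{ states reached from } x \text{ by one hangup},\\
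\alpha_x &= \text{number of inlet-outlet pairs idle in } x,\\
F_x &= \text{set of idle pairs (calls) that are not blocked in } x,\\
A_{cx} &= \text{set of states reached from } x \text{ by completing } c \in F_x .
\end{aligned}
$$

For fixed $x$ the sets $A_{cx}$ are nonempty and disjoint, and their members have $|x|+1$ calls up. As in Ref. 1 (Section X and the proof of Theorem 12), $\alpha_x$ depends only on $|x|$. Also $\alpha_0 > 0$.

A *rule* $R$ specifies the probability $r_{xw}$ that a call $c$ attempted in $x$ is completed so as to produce $w \in A_{cx}$. The only constraints are

$$
r_{xw} \ge 0, \qquad \sum_{w \in A_{cx}} r_{xw} \le 1,
$$

the deficit being the probability of rejection. A rule is *fixed*, or is a *policy*, if all these $r_{xw}$ are 0 or 1.

Each call in progress ends at rate 1, and each idle pair attempts a call at rate $\lambda > 0$. The state is thus a Markov process whose rate matrix $Q$ has off-diagonal entries

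$$
q_{xw} =
\begin{cases}
1 & w \in B_x,\\
\lambda r_{xw} & w \in A_{cx},\ c \in F_x,\\
0 & \text{otherwise.}
\end{cases}
$$

We need only the following elementary facts. A finite Markov process has an equilibrium distribution, that is, a probability vector $p$ with $pQ = 0$. This equation says that the flows of probability into and out of each set of states are equal. If some state is accessible from all others, then $p$ is unique and is positive at that state. Since hangups lead to $0$, every rule has a unique $p$, and $p_0 > 0$.

In equilibrium, calls are attempted at rate $\lambda \sum_x \alpha_x p_x$. They are completed at the rate at which they end, namely $\sum_x |x| p_x$. The *loss*, or fraction of attempts blocked or rejected, is therefore

$$
L(R) = 1 - \frac{\sum_x |x|\, p_x}{\lambda \sum_x \alpha_x p_x}. \tag{1}
$$

A rule is *optimal* if it minimizes $L$ over all rules. This is the same as maximizing $(1-L)/(2-L)$, the fraction of events (attempts and hangups) that are successful attempts.

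## III. PREFERENCE AMONG STATES

Let $P$ be a relation on $S$, with $xPy$ read as "$x$ is preferred to $y$." It has the *weak monotone property* if, whenever $xPy$,

(*i*) $|x| = |y|$;

(*ii*) there is a bijection $\mu: B_y \to B_x$ with $(\mu z)Pz$ for all $z \in B_y$;

(*iii*) there is a one-one map $\nu: F_y \to F_x$ such that, for each $c \in F_y$ and $z \in A_{cy}$, some $w \in A_{(\nu c)x}$ satisfies $wPz$.

The definition printed in Ref. 1 does not say that $\nu$ is one-one. The proof there uses this from its first line, where (*iii*) is taken to imply that $x$ has at least as many unblocked calls as $y$ (Theorem 12). Our Appendix shows that the theorem is false without it.

The other hypothesis is that $\sup_P A_{cx}$ exists for each $x$ and each $c \in F_x$. This means that we can select a state

$$
\sigma(c,x) \in A_{cx} \quad\text{with}\quad \sigma(c,x)Pz \ \text{ for all } z \in A_{cx}. \tag{2}
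$$

Fix any such selection. A *$\sigma$-rule* is a rule that either rejects $c$ in $x$ or routes it to $\sigma(c,x)$. It is described by one acceptance probability in $[0,1]$ for each pair $c,x$, and these probabilities can be chosen freely.

## IV. SUMMARY AND DISCUSSION

We shall prove that, under the hypotheses of Section III, some fixed $\sigma$-rule is optimal. There are two steps:

(*a*) Every rule has the same loss as some $\sigma$-rule (Section V).

(*b*) Every $\sigma$-rule can be rounded to a fixed one with no greater loss (Section VI).

The saving comes from seeking equality in (*a*). To compare optimal performance from two states by dynamic programming, one must first construct the optimal values. To do *exactly as well* from the better state, it is enough to reject the extra calls that it could have carried. Both sums in (1) are then preserved, so the fact that the loss is a ratio causes no difficulty. The proof uses no value function, optimality equation, or passage to a limit, and it does not assume that an optimal rule exists.

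The devices employed have earlier sources. Letting one policy follow another is a familiar sample path method; see Z. Liu, P. Nain, and D. Towsley.⁴ Couplings that remain within a relation are studied in general by L. Leskelä,⁵ and M. Jonckheere and Leskelä⁶ use couplings to compare overflow systems. The removal of a controller's memory by averaging is due to C. Derman and R. E. Strauch,⁷ and is treated in continuous time by E. A. Feinberg, M. Mandava, and A. N. Shiryaev.⁸ That fixed rules suffice goes back to Derman;⁹ our proof of it rests on the known effect of changing one row of a rate matrix. Lemma 1 is essentially Theorem 10 of Ref. 1.

Our contribution is the exact imitation in Theorem 1 and the resulting proof of Beneš's theorem. None of the results just cited is assumed.

## V. IMITATION OF AN ARBITRARY RULE

Let $P$ and $\sigma$ be as in Section III. Write $x \succeq y$ if there is a chain $x = x_0 P x_1 P \cdots P x_k = y$ with $k \ge 0$.

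*Lemma 1: If $x \succeq y$, then $|x| = |y|$, and there are a bijection $\mu: B_y \to B_x$ and a one-one map $\nu: F_y \to F_x$ such that*

$$
\mu z \succeq z \quad (z \in B_y), \qquad \sigma(\nu c, x) \succeq z \quad (c \in F_y,\ z \in A_{cy}).
$$

*Proof:* Compose the maps given by (*ii*) and (*iii*) along the chain, taking identity maps if $k = 0$. Repeated use of (*i*) and (*ii*) gives $|x| = |y|$ and $\mu z \succeq z$. For $z \in A_{cy}$, repeated use of (*iii*) gives $w \in A_{(\nu c)x}$ with $w \succeq z$, and $\sigma(\nu c,x)Pw$ by (2). ∎

*Theorem 1: Let $P$ have the weak monotone property and let $\sigma$ satisfy (2). For each rule $R$ there is a $\sigma$-rule $R'$ with the same equilibrium distribution of the number of calls in progress. In particular, $L(R') = L(R)$.*

*Proof:* For each pair $x \succeq y$ fix maps $\mu, \nu$ as in Lemma 1. Define a Markov process on these pairs by the transitions

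$$
\begin{aligned}
(x,y) &\to (\mu z,\ z) &&\text{at rate } 1, && z \in B_y,\\
(x,y) &\to (\sigma(\nu c,x),\ z) &&\text{at rate } \lambda r_{yz}, && c \in F_y,\ z \in A_{cy}.
\end{aligned}
$$

By Lemma 1 these lead again to related pairs. Give the process any equilibrium distribution. The second coordinate jumps at the rates of $R$, whatever the first may be, so its distribution is the equilibrium distribution of $R$.

Let $p$ be the distribution of the first coordinate. Let $f_{xw}$ be the total flow of probability from pairs $(x,\cdot)$ to pairs $(w,\cdot)$, for $w \ne x$. Then

$$
\begin{aligned}
f_{xw} &= p_x &&\text{if } w \in B_x, \text{ since each } \mu \text{ is a bijection};\\
f_{xw} &\le \lambda p_x &&\text{if } w = \sigma(c,x), \text{ since each } \nu \text{ takes at most one call to } c;\\
f_{xw} &= 0 &&\text{otherwise.}
\end{aligned}
$$

Hence we obtain a $\sigma$-rule $R'$ by accepting $c$ in $x$ with probability $f_{x\sigma(c,x)}/(\lambda p_x)$, or with probability 0 if $p_x = 0$. Its rates satisfy $p_x q'_{xw} = f_{xw}$ for all $w \ne x$. The flows into and out of the set of pairs $(x,\cdot)$ are equal, so $pQ' = 0$. Thus $p$ is the equilibrium distribution of $R'$.

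Since $|x| = |y|$ in every pair, the number of calls in progress has the same distribution under $R'$ as under $R$. This distribution determines both sums in (1). ∎

## VI. PASSAGE TO FIXED RULES

*Lemma 2: For each $\sigma$-rule there is a fixed $\sigma$-rule with no greater loss.*

*Proof:* Let the given rule have rate matrix $Q$, and suppose that it accepts $c$ in $x$ with probability $t$, where $0 < t < 1$. Let $p^0$ and $p^1$ be the equilibrium distributions obtained when $t$ is replaced by 0 and by 1. Let $d$ be the row vector with $\lambda$ at $\sigma(c,x)$, $-\lambda$ at $x$, and zeros elsewhere. The two replacements alter only row $x$ of $Q$, by $-td$ and $(1-t)d$ respectively. Hence

$$
p^0 Q = t\,p^0_x\, d, \qquad p^1 Q = -(1-t)\,p^1_x\, d .
$$

One coefficient of $d$ is nonnegative and the other is nonpositive, so some convex combination $p$ of $p^0$ and $p^1$ satisfies $pQ = 0$. By uniqueness, $p$ is the equilibrium distribution of the given rule.

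A ratio of linear forms with positive denominator is monotone along a segment. By (1), therefore, one of the two replacements does not increase the loss. Make it, and treat the remaining fractional acceptance probabilities in turn. ∎

## VII. THE OPTIMAL ROUTING THEOREM

*Theorem 2 (Beneš): In the model of Section II, let $P$ have the weak monotone property of Section III, and let $\sup_P A_{cx}$ exist for every state $x$ and every $c \in F_x$. Then for each selection $\sigma$ satisfying (2) there is an optimal policy which, in every state $x$, either rejects an unblocked call $c$ or routes it to $\sigma(c,x)$.*

*Proof:* There are finitely many fixed $\sigma$-rules. Take one of least loss. By Theorem 1 and Lemma 2, no rule has smaller loss. ∎

This contains Theorem 15 of Ref. 1. It also allows the preferred routes to be selected in advance, and it makes no exception for transient states.

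By (2) and (*iii*), no state of $A_{cx}$ has more unblocked calls than $\sigma(c,x)$. Thus $\sigma$ is a way of routing that blocks as few further calls as possible, and it is optimal to within rejection of calls. As in Ref. 1, the theorem does not say which calls to reject.

## APPENDIX

*Two Examples Concerning the Original Formulations*

*First example:* We show that $\nu$ must be one-one. Take three inlets, two outlets, and two links, each link having access to both outlets. Inlets 1 and 2 can use either link, and inlet 3 only link 2. Rank the one-call states in the descending order

> inlet 1 or 2 on link 2; inlet 1 or 2 on link 1; inlet 3 on link 2.

Call the states of the first kind *bad*. Each has one blocked call, and no other state has any. Among two-call states, rank those with inlet 3 idle above the rest. Let $xPy$ mean that $|x| = |y|$ and $x$ ranks at least as high as $y$.

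Condition (*ii*) holds, the calls of two-call states being matched by link. Condition (*iii*) without "one-one" needs checking only for one-call states. If $x$ is of the first or second kind, some call takes it to the top rank, and $\nu$ can send every call to that one. If $x$ is of the third kind, so is $y$, and all states above either have the same rank. The suprema exist, and they put a call from inlet 1 on link 2 in state $0$.

Under any rule, $1 - p_0 \le \sum_x |x| p_x \le 6\lambda$. Suppose a rule uses only preferred routes in the recurrent state $0$. Let it accept a given call from inlet 1 there with probability $t$, producing the bad state $x$. Balance at $x$ gives $(1+\lambda)p_x \ge \lambda t p_0$, whence

$$
L \ge \frac{(1-t)p_0 + p_x}{6} \ge \frac{\lambda(1-6\lambda)}{6(1+\lambda)} .
$$

Now consider the policy that accepts all unblocked calls and uses link 1 when it can. It enters bad states only from two-call states, which have probability $O(\lambda^2)$, so its loss is $O(\lambda^2)$. For small $\lambda$, then, no rule using only the preferred routes is optimal.

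*Second example:* Ref. 1 contains a companion statement, Theorem 14, in which the rejections are held fixed. It is not used in proving Theorem 15, and it is incorrect as stated.

Write $xBy$ if $x$ and $y$ carry the same calls and every call blocked in $x$ is blocked in $y$. A policy *preserves* $B$ if it takes related states to related states under each hangup and each call blocked in neither. Theorem 14 concerns a policy $\varphi$ that preserves $B$ and routes accepted calls to $B$-suprema. It asserts that $\varphi$ yields at least as many expected successes in $n$ events as any policy $\psi$ that rejects the same calls in the same states.

Take four inlets and four outlets, with permitted routes only for four calls $a, b, d_1, d_2$ on disjoint terminals. Call $a$ has routes $a_1$ and $a_2$, and the others have one route each. The only conflict is between $a_2$ and $b$. Let $\varphi$ accept

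- $a$ in the empty state, using $a_1$;
- $b$ in the state consisting of $a_1$ alone;
- $d_1$ and $d_2$ whenever $a$ is up and $b$ is not;

and nothing else. Let $\psi$ be the same, except that it uses $a_2$. The only distinct states related by $B$ are $a_1 \cup D$ and $a_2 \cup D$, in that order, with $D \subseteq \{d_1,d_2\}$. It follows that $\varphi$ preserves $B$ and routes to $B$-suprema.

Start from $0$. At most three calls are ever up, so some pair is always idle, and for fixed $n$ the chance of a hangup in $n$ events tends to 0 as $\lambda \to \infty$. In the absence of hangups, $\psi$ eventually completes three calls. The policy $\varphi$ completes only two if $b$ is the first of $b, d_1, d_2$ to be attempted after $a$, and three otherwise, for a mean of $8/3$. Taking $n$ large and then $\lambda$ large contradicts the assertion.

The appropriate conclusion is recovered when rejections may be changed. Suppose that $\varphi$ preserves $B$ and routes *every* unblocked call to a $B$-supremum. Then $B$ satisfies (*i*) to (*iii*), with $\mu$ matching hangups of the same call and $\nu c = c$, because $xBy$ gives $\varphi(c,x)\,B\,\varphi(c,y)\,B\,z$ for $z \in A_{cy}$, and $B$ is transitive. Theorem 2 with $\sigma = \varphi$ shows that $\varphi$ minimizes loss to within rejection of calls.
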